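# Stalemates, landslides and insurgencies among defensive competitors on adaptive networks

Claude

*Autonomous unpublished manuscript*

In the competitor model of Hébert-Dufresne *et al.*, nodes copy their neighbours and redraw their links whenever they change sides. Its mean-field equations predict that one of two defensive competitors takes every node. Here we analyse the stochastic process itself in the echo chamber regime, where a node has a bounded mean number of links from rivals while the number from its own side diverges, however slowly. No competitor then takes every node within exponentially many changes of state, and two exact thresholds appear. First, a close race among any fixed number of competitors with equal strategies freezes quickly into a stalemate if nodes have on average fewer than $\ln 2$ links from rivals, and cannot do so if they have more. With two competitors, any positive initial lead then grows into a winning margin bounded below independently of that lead. Second, a rare challenger establishes itself against a single incumbent if its offense exceeds the exponential of the incumbent's *offense*, and is contained if its offense is smaller. Defense does not enter this threshold. We also give parameters for which such a challenger persists as an active minority, and others for which it overthrows the incumbent.

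## INTRODUCTION

Political discussion online often takes place in echo chambers, with many exchanges inside each camp and few between camps [1]. Hébert-Dufresne, Allard, Noël, Young and Libby [2] proposed to read this structure as the result of strategy. In their model, each competitor divides its links between defending its own nodes and attacking those of its rivals, and a node that changes sides is rewired accordingly. Their mean-field equations, which also arise in ecology [3], show that two aggressive competitors coexist, whereas one of two defensive competitors eliminates the other. They found the second conclusion surprising, since nearly separate communities look as if they should persist, and they closed by asking whether defense really produces a single winner.

The mean-field equations assume that every node has many links from every side. In a strong echo chamber, however, a node hears from only a few rivals. Each conversion destroys the link that caused it and creates others, so the network remembers the course of the contest.

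Such memory is the main difficulty in the theory of adaptive voter models [4–6]. On sparse networks, their fragmentation thresholds have been estimated by moment closure, which can be inaccurate [7], and by counting active motifs near a fragmented state [8, 9]. Min and San Miguel used a pair approximation to predict a transition between two absorbing phases in a nonlinear variant [10]. Rigorous analyses are available for models started from dense graphs [11–13]. In particular, Basu and Sly proved fast splitting under strong rewiring, a slower phase under weak rewiring, and the survival of a minority when rewiring is random [11]. In these dense models the shares have no drift, so there is no strategic advantage to analyse.

We study the process of Ref. [2] with boundedly many links per node between camps, and we make no closure assumption. Because its links are directed and redrawn at each conversion, the network can be integrated out exactly. The number of conversions then becomes, asymptotically, a sum over pairs of rival nodes that depends only on the periods during which they faced each other. Comparing the two directions of each pair lets us follow a contest to its end and locate both thresholds exactly.

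## RESULTS

There are $N$ nodes and $g\ge2$ competitors, and $x_i(t)$ is the share of competitor $i$. Initially, each link from a node of state $i$ to a node of state $j$, self-loops included, is present independently with probability $p_{ij}$. At rate one, each node copies a uniformly chosen in-neighbour, if it has any. When its state changes, an event we call a *flip*, all its incoming and outgoing links are redrawn.

The *echo chamber regime* is

$$p_{ij}=\frac{c_{ij}}{N}\quad(i\ne j),\qquad p_{jj}=\bigl(a_j+o(1)\bigr)\frac dN,\qquad N,d\to\infty. \tag{1}$$

The offenses $c_{ij}>0$ and relative defenses $a_j>0$ are fixed. The initial shares converge to positive limits, written $x_i(0)$. The degree $d$ may grow arbitrarily slowly, or as fast as $N$. The tradeoff $p_{ii}+p_{ij}=1$ of Ref. [2] is the case $d=N$, $p_{ii}=1-c_i/N$, $c_{ij}=c_i$. We write *w.h.p.* for "with probability tending to one".

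For two competitors, the mean-field equations predict that competitor 1 takes every node if

$$\theta=\frac{c_{21}a_2x_2}{c_{12}a_1x_1} \tag{2}$$

is initially below one, and loses every node if it is above one.

The actual contest *freezes* once no link joins two rivals, which almost surely happens eventually. Let $F$ be the total number of flips and $x(\infty)$ the final shares. All proofs are in the Supplementary Methods.

### Where a contest can stop

Our first result holds for arbitrary $p_{jj}$, including bounded degrees.

**Theorem 1.** *Fix a competitor $i$. Let $\bar c$ be the largest offense directed at any of its rivals, and put $\ell=e^{-4\bar c}/2$. There is an $\alpha>0$ such that, w.h.p., the following holds for all $k\le\min(F,e^{\alpha N})$. After $k$ flips, the rivals of $i$ together hold a share of at least $\ell(1-x_i(0))$, and of at least $\ell$ if $k\ge3N$.*

Thus a contest that freezes within $O(N)$ flips stays divided forever. To find where it can freeze, let $E$ be exponential with mean one, and set

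$$\beta_i=\sum_{j\ne i}c_{ji}x_j,\qquad Z_i=\min(E/\beta_i,1),\qquad r_{ij}=\frac{a_ix_i}{a_jx_j}.$$

Let $\rho(x)$ be the largest eigenvalue of the positive matrix

$$R_{ij}=c_{ji}x_j\,\frac{1-e^{-\beta_i}}{\beta_i}\quad(j\neq i),\qquad R_{ii}=\sum_{j\ne i}c_{ij}x_j\,\mathbb E\bigl[1-(1-Z_i)^{r_{ij}}\bigr]. \tag{3}$$

Informally, a node that joins competitor $i$ in an otherwise frozen population draws links that cause $R_{ij}$ flips to state $j$ on average. This count is in the spirit of the motif method of Böhme and Gross [8]. The next theorem shows that it constrains the end of the contest, however active the earlier history.

**Theorem 2.** *In regime (1), for any $g$, any strategies and any fixed $K,\varepsilon>0$,*

$$\Pr\bigl[F\le KN\ \text{ and }\ \rho(x(\infty))>1+\varepsilon\bigr]\to0 .$$

Since $Z_i=1$ with probability $e^{-\beta_i}$, every competitor $i$ satisfies

$$\rho(x)\ \ge\ R_{ii}\ \ge\ e^{-\beta_i}\sum_{j\ne i}c_{ij}x_j . \tag{4}$$

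### The close race

Suppose that all competitors use the same strategy, with $c_{ij}=c$ and $a_j=1$. At a tie, a node initially has on average $\beta=c(1-1/g)$ links from rivals, and Eq. (3) gives $\rho=2(1-e^{-\beta})$. Let $m=\max_i x_i-\min_i x_i$.

**Theorem 3.** *Assume regime (1) and equal strategies.*

*(a) If $\beta<\ln2$, there is an $A=A(c,g)$ such that, whenever $m(0)\le1/A$, w.h.p. $F\le AN$ and $\sup_t m(t)\le A\,m(0)+o(1)$.*

*(b) If $\beta>\ln2$, there is a $\mu=\mu(c,g)>0$ such that $\Pr[F\le KN\text{ and }m(\infty)<\mu]\to0$ for every fixed $K$.*

*(c) If $\beta>\ln2$, $g=2$ and $x_1(0)>x_2(0)$, there is a $K$, depending on $c$ and $x(0)$, such that w.h.p. $F\le KN$ and*

$$x_1(\infty)-x_2(\infty)\ge\mu,\qquad \tfrac12e^{-4c}x_2(0)\le x_2(\infty)\le\frac{\ln3}{c}+o(1).$$

*Stalemate.* The condition $\beta<\ln2$ says that more than half of the nodes start without any link from a rival. A close race then stays close forever.

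*Landslide.* Above the threshold, the final margin between two competitors is at least $\mu$, however small the initial lead. The loser survives, and the mean-field outcome is approached only as $c\to\infty$.

### The rare challenger

Now let an incumbent, competitor 1, face a challenger with a small positive share. According to Eq. (2), the mean-field equations eliminate every sufficiently rare challenger, for all $c_{12}$ and $c_{21}$.

**Theorem 4.** *Assume regime (1) with $g=2$ and arbitrary $a_1,a_2$.*

*(a) If $c_{21}<e^{c_{12}}$, there is an $A$ such that, whenever $x_2(0)\le 1/A$, w.h.p. $F\le A\,x_2(0)N$.*

*(b) If $c_{21}>e^{c_{12}}$, there is a $\mu>0$, independent of $x_2(0)$, such that w.h.p. $x_2\ge\mu$ after every flip numbered from $\min(F,3N)$ to $\min(F,e^{\alpha N})$.*

*(c) There is a $c_0$, depending only on $a_2/a_1$, with the following property. Suppose that $c_{12}\ge c_0$, that $e^{c_{12}}<c_{21}\le2e^{c_{12}}$, and that $x_2(0)\le\delta/2$, where $\delta=e^{-c_{12}}/\sqrt{c_{12}}$. Then for every fixed $K$, w.h.p. $F>KN$ and $x_2\le\delta$ throughout the first $KN$ flips.*

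*(d) If $c_{21}>2\max\{e^{c_{12}},\,c_{12}e^{4c_{12}}a_1/a_2\}$, there is a $K$ such that, for every $x_2(0)>0$, w.h.p. $F\le KN$ and $x_1(\infty)\le e^{c_{12}}/c_{21}+o(1)$. In particular, the challenger ends with a majority.*

*Containment and invasion.* A node captured by a rare challenger draws no link from the incumbent with probability about $e^{-c_{12}}$. It then has time to convert all of its roughly $c_{21}$ targets. Their defensive links only delay the conversions, which explains why defense is absent from the threshold.

*Insurgency.* In case (c), the challenger is neither eliminated nor victorious over any fixed number of flips per node. Two defensive competitors can therefore coexist while continuing to exchange nodes.

*Overthrow.* In case (d), a sufficiently rare challenger is predicted to vanish but wins instead. The offense it needs depends neither on its initial share nor on $d$.

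## DISCUSSION

The mean-field equations describe all contests between two defensive competitors by a single bistable flow diagram. In echo chambers, the same contests can produce a stalemate, a landslide with a surviving minority, a prolonged insurgency or an overthrow. The positive feedback identified in Ref. [2] is still present, but it acts only while flips keep renewing the links between camps. The eigenvalue $\rho$ measures this renewal.

This matters for inference from data. Multiplying all link probabilities by a common factor changes neither the mean-field equations nor the row-normalized matrix fitted to Twitter data in Ref. [2]. It can nevertheless carry a contest across either threshold. In regime (1), prediction requires the absolute number of links between camps.

Several questions remain open. For $g\ge3$, and for an exact tie, we exclude a quick stalemate above $\ln2$ but do not prove that a landslide follows. We do not locate the boundary between insurgency and overthrow, and we show only that an insurgency outlasts every fixed multiple of $N$ flips. Finally, the thresholds are exact as $d\to\infty$, and we have not determined their corrections at small degree.

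---

# Supplementary Methods

## I. SPELLS AND THE PROOF OF THEOREM 1

A *spell* is a maximal period during which a given node keeps the same state. A spell $v$ has a state $\sigma_v$ and a starting time $s_v$. There are $N$ initial spells, and each flip ends one spell and starts another. Two spells *meet* if they are current at the same time. For each ordered pair $(u,v)$ that meets, the indicator $\xi_{uv}$ of the link $u\to v$ is drawn once and stays fixed while both are current.

Give each spell $v$ its own independent uniform variables $U_{v,1},U_{v,2},\dots$ on $[0,1]$. If $u$ is the $n$th rival spell that $v$ meets, create the link $u\to v$ when $U_{v,n}\le c_{\sigma_u\sigma_v}/N$.

Call a spell of a state other than $i$ *sheltered* if $U_{v,n}>\bar c/N$ for all $n\le4N$. This has probability $\pi=(1-\bar c/N)^{4N}\to2\ell$, independently of everything up to and including the flip that starts the spell. A spell meets fewer than $N$ others when it starts and one more at each later flip. A sheltered spell therefore has no link from a rival, and cannot end, during the next $3N$ flips.

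For $k\le3N$, the theorem follows from the law of large numbers applied to the initial spells.

Now consider $3N$ consecutive flips, and suppose that $n$ of them start a spell of a state other than $i$. Competitor $i$ gains $3N-n$ nodes and loses at most $n$. Hence $3N-2n\le N$, so $n\ge N$. By Azuma's inequality, at least $\pi n-\pi N/4\ge\ell N$ of these spells are sheltered, except with probability $e^{-\Omega(N)}$. All of those are current after the last of the $3N$ flips. A union bound over $e^{\alpha N}$ windows, with $\alpha$ small, completes the proof. ∎

## II. INTEGRATING OUT THE NETWORK

Speed up all clocks by the factor $d$, which does not affect the sequence of flips. For a current spell $v$, let $W_v$ count its incoming links from its own side, and let $D_{v,i}$ count those from a rival state $i$. Put $D_v=\sum_iD_{v,i}$. The spell switches to $i$ at rate

$$h_{v,i}=\frac{d\,D_{v,i}}{W_v+D_v},$$

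with $0/0=0$. Write $h_v=\sum_ih_{v,i}$.

The *history* is the record of the states of all nodes, without the links. It determines the spells and their meetings. For a fixed history, let $\mathbb E_0$ denote the average over independent Bernoulli variables $\xi_{uv}$ with means $p_{\sigma_u\sigma_v}$.

We use three standard facts about point processes [14]. Rates with respect to a smaller filtration are conditional expectations of the original rates. Rates with respect to a process's own history determine its law. A counting process minus its integrated rate is a martingale whose second moment is the expected count.

**Lemma 1.** *Given the history up to time $t$, a current spell $v$ switches to state $i$ at rate $\lambda_{v,i}=f_{v,i}/S_v$, where*

$$f_{v,i}(t)=\mathbb E_0\Bigl[h_{v,i}(t)\,e^{-\int_{s_v}^th_v}\Bigr],\qquad S_v(t)=\mathbb E_0\Bigl[e^{-\int_{s_v}^th_v}\Bigr].$$

*Proof.* The joint density of the history and the links is the product of the Bernoulli weights and one factor per spell. The factor of $v$ is $\exp(-\int h_v)$, multiplied by the final value of $h_{v,i}$ if $v$ has ended by switching to $i$. For a fixed history, this factor involves only links *into* $v$. The conditional law of the links into a current spell is therefore the Bernoulli law weighted by $\exp(-\int h_v)$. Averaging $h_{v,i}(t)$ under that law gives the result. ∎

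Our theorems concern only the history, so we may generate it in the manner of Sellke's construction for epidemics [15]. Take independent exponential variables $E_{j,k}$ of mean one. The $k$th spell of state $j$, in order of starting time, receives the *tolerance* $E_v=E_{j,k}$. It ends when $\int\sum_i\lambda_{v,i}$ reaches $E_v$, and the new state $i$ is chosen with probability proportional to $\lambda_{v,i}$. By memorylessness, this process has the rates of Lemma 1. A *block* is a set of consecutive spells of one state.

Put $\gamma_j(t)=1/(a_jx_j(t))$. For spells $u$ and $v$ of different states $i$ and $j$, define the *exposure* of $v$ to $u$ by

$$X_{uv}(t)=\frac{c_{ij}}N\Bigl(1-e^{-\Delta_{uv}(t)}\Bigr),\qquad \Delta_{uv}(t)=\int_0^t\gamma_j(s)\,\mathbf 1\{u,v\text{ current at }s\}\,ds. \tag{5}$$

Set $X_{uv}=0$ when the states agree, and let $H_v=\sum_uX_{uv}$. Let $F_{ij}(t)$ count the captures by competitor $i$ from competitor $j$, and let $F(t)$ be their total. For an integer $K$, let $T_K$ be the time of flip number $KN$, or $\infty$ if there is no such flip.

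**Lemma 2.** *Fix $K$. W.h.p. the following hold, with uniform error terms, for all $t\le T_K$ (including $t=\infty$ if $T_K=\infty$) and all spells started by time $t$.*

*(i) Every share is at least a constant $\ell_K>0$.*

*(ii) $H_v(t)\le E_v+o(1)$, and $H_v(t)=E_v+o(1)$ if $v$ has ended by time $t$.*

*(iii) $F_{ij}(t)=\sum_{\sigma_u=i,\,\sigma_v=j}X_{uv}(t)+o(N)$.*

*(iv) For every block $J$ and every monotone $\phi$ with values in $[0,1]$, $\ \sum_{v\in J}\phi(E_v)=|J|\,\mathbb E\phi(E)+o(N)$.*

*Proof.* For (i), apply the sheltering argument of Sec. I to the initial spells of each state, with $(K+1)N$ in place of $4N$ and $\max c_{ij}$ in place of $\bar c$.

For (iv), the Glivenko–Cantelli theorem gives, w.h.p.,

$$\max_{n\le(K+1)N}\ \sup_{z\ge0}\ \bigl|\#\{k\le n:E_{j,k}\le z\}-n(1-e^{-z})\bigr|=o(N).$$

Blocks are differences of initial segments, and monotone functions are mixtures of indicators of half-lines. This proves (iv).

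Next fix a history that satisfies (i) up to a time $t\le T_K$, and a spell $v$ of state $j$ that lasts until $t$. We claim that, uniformly over these choices,

$$\int_{s_v}^t\lambda_{v,i}=\sum_{\sigma_u=i}X_{uv}(t)+o(1). \tag{6}$$

The quantity $W_v(s)-Np_{jj}x_j(s)$ is the sum of $\xi_{uv}-p_{jj}$ over the state-$j$ spells met by time $s$, minus the same sum over those that have ended. Under $\mathbb E_0$, each is a partial sum of independent centred variables in a fixed order, with total variance $O(d)$. By Kolmogorov's inequality, both stay below $d^{2/3}$ in absolute value with probability $1-o(1)$. The total number of links into $v$ from rivals has bounded mean, so it too is below $d^{2/3}$ with probability $1-o(1)$.

On this event, $|h_{v,i}-\bar h_i|\le\eta\bar h_i$ at all times, where $\bar h_i=\gamma_jD_{v,i}$ and $\eta=o(1)$. With $G(s)=\int_{s_v}^s\sum_i\bar h_i$, it follows that

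$$\sum_i\Bigl|h_{v,i}\,e^{-\int h_v}-\bar h_i\,e^{-G}\Bigr|\le\eta\,G'(1+G)\,e^{-(1-\eta)G}.$$

The right side has time integral $O(\eta)$. Off the event, the left side has time integral at most 2.

Define $\bar f_i$ and $\bar S$ as in Lemma 1, using the rates $\bar h_i$. We have shown that $\sum_i\int|f_{v,i}-\bar f_i|=o(1)$. Since $S_v=1-\sum_i\int f_{v,i}$, and likewise for $\bar S$, we also have $\sup|S_v-\bar S|=o(1)$. Both $S_v$ and $\bar S$ are at least the probability that $v$ receives no link from a rival, which is bounded away from zero. Hence

$$\int_{s_v}^t\bigl|\lambda_{v,i}-\bar f_i/\bar S\bigr|=o(1).$$

The rates $\bar h_i$ are linear in the independent link variables. With $q=c_{ij}/N$, this gives

$$\frac{\bar f_i}{\bar S}=\sum_{u\text{ current},\ \sigma_u=i}\frac{q\,\gamma_j\,e^{-\Delta_{uv}}}{1-q+qe^{-\Delta_{uv}}}.$$

Its integral is $(1+O(1/N))\sum_{\sigma_u=i}X_{uv}(t)$. That sum is bounded, which proves Eq. (6).

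Statement (ii) now follows from the construction. For (iii), subtract from $F_{ij}$ its integrated rate and stop at $T_K$. This martingale has second moment at most $KN$, so by Doob's inequality it is uniformly $o(N)$ w.h.p. Summing Eq. (6) over at most $(K+1)N$ spells finishes the proof. ∎

From now on we work on the event of Lemma 2 and refer to its parts as (i)–(iv). A consequence of (iii) is

$$x_i(t)-x_i(0)=\frac1N\sum_{\sigma_u=i}\ \sum_v\bigl[X_{uv}(t)-X_{vu}(t)\bigr]+o(1). \tag{7}$$

We will also use the concavity bound

$$1-e^{-ky}\le k(1-e^{-y})\qquad(k\ge1,\ y\ge0). \tag{8}$$

## III. PROOF OF THEOREM 2

The idea is that the last spells of a contest cannot cause more flips than actually follow them. Take $K$ to be an integer, assume $F\le KN$, and apply Lemma 2 with $K+1$, so that it holds at all times.

We first show that $F\ge\delta_0N$ for a constant $\delta_0>0$. Suppose that $F\le x_2(0)N/3$. An initial state-1 spell that never ends then overlaps forever with at least $(2x_2(0)/3-o(1))N$ state-2 spells. By (ii), its tolerance is at least $c_{21}x_2(0)/2$. By (iv), a fixed positive fraction of the initial state-1 spells have a smaller tolerance, and all of them must end.

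Fix a small $\delta<\delta_0$, and put $n=\lfloor\delta N\rfloor$. Let $t_0$ be the time of the first of the last $n$ flips. Let $Y_i$ be the block of state-$i$ spells started by these flips. Let $V_j$ be the set of state-$j$ spells that start before $t_0$ and never end.

Evaluate $x_j$, $\gamma_j$, $\beta_j$ and $R$ at the final shares. Then $|V_j|=(x_j+O(\delta))N$. By (i), $\gamma_j(t)=(1+O(\delta))\gamma_j$ for all $t\ge t_0$. Below, $\omega$ denotes any term that is bounded, for large $N$, by a function of $\delta$ that vanishes as $\delta\to0$.

Consider $v\in Y_i$, of duration $L_v\le\infty$. It overlaps every spell in $\bigcup_jV_j$ throughout its duration, and it meets at most $2n$ other spells. Therefore

$$H_v(\infty)=\beta_i\bigl(1-e^{-\gamma_iL_v}\bigr)+O(\delta).$$

Whether or not $v$ ends, (ii) now gives

$$1-e^{-\gamma_iL_v}=z_v+\omega,\qquad z_v=\min(E_v/\beta_i,1).$$

The ratios $\gamma_j/\gamma_i=r_{ij}$ lie in a compact subset of $(0,\infty)$. By uniform continuity,

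$$1-e^{-\gamma_jL_v}=1-(1-z_v)^{r_{ij}}+\omega .$$

Sum over $v\in Y_i$ using (iv), and note that $\mathbb EZ_i=(1-e^{-\beta_i})/\beta_i$. We obtain

$$\sum_{v\in Y_i}\sum_{u\in V_j}X_{uv}(\infty)=|Y_i|R_{ij}+\omega n\quad(j\ne i),\qquad \sum_{v\in Y_i}\sum_{j\ne i}\sum_{u\in V_j}X_{vu}(\infty)=|Y_i|R_{ii}+\omega n.$$

These exposures belong to distinct ordered pairs, and they all accrue after $t_0$. All other exposures are nondecreasing. Subtracting (iii) at $t_0$ from (iii) at $\infty$ therefore gives

$$|Y_j|\ge\sum_i|Y_i|R_{ij}-\omega n\qquad\text{for every }j.$$

Let $w>0$ satisfy $Rw=\rho w$. By (i), the entries of $R$ are bounded above and below by positive constants, and hence so are the ratios $w_i/w_j$. Multiplying the last inequality by $w_j$ and summing gives $\rho\le1+\omega$. Choosing $\delta$ small proves the theorem. ∎

## IV. PROOF OF THEOREM 3(a) AND (b)

At the tie, every row of $R$ sums to $2(1-e^{-\beta})$, which exceeds one when $\beta>\ln2$. Part (b) follows from Theorem 2 and the continuity of $\rho$.

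For (a), choose $m_*\in(0,1/(2g)]$ so small that

$$\kappa=(2+2gm_*)\bigl(1-e^{-\beta-cm_*}\bigr)<1.$$

Choose an integer $K>1/(1-\kappa)$, and run the process until $m$ exceeds $m_*$ or $T_K$ is reached. Before then all shares are at least $1/(2g)$, so $\gamma_i/\gamma_j\le1+2gm_*$. By Eq. (8), every pair satisfies $X_{vu}\le(1+2gm_*)X_{uv}$.

*The number of flips.* Let $H_v^-$ be the exposure of $v$ to the spells that were current when it started. Counting these spells and using (ii) gives

$$H_v^-\le\min(E_v,\ \beta+cm_*)+o(1).$$

Whenever two spells meet, one is current at the start of the other. Hence, by (iii) and (iv),

$$F(t)\le(2+2gm_*)\sum_vH_v^-+o(N)\le\kappa\bigl(N+F(t)\bigr)+o(N).$$

It follows that $F(t)<KN$, so the run is not stopped by $T_K$.

*The spread of the shares.* We have $\gamma_j\ge1$ and $|\gamma_i-\gamma_j|\le4g^2m$. For a pair whose overlap starts at time $s_v$, the mean value theorem gives

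$$|X_{uv}(t)-X_{vu}(t)|\le\frac{4g^2c}{N}\int_{s_v}^te^{-(s-s_v)}m(s)\,ds.$$

Each spell $v$ accounts for at most $N$ such pairs. Equation (7) therefore yields

$$m(t)\le m(0)+o(1)+8g^2c\int_0^tm(s)\psi(s)\,ds,\qquad\psi(s)=\frac1N\sum_{s_v\le s}e^{-(s-s_v)}.$$

Since $\int_0^t\psi\le K+1$, Gronwall's inequality gives

$$m(t)\le\bigl(m(0)+o(1)\bigr)e^{8g^2c(K+1)}.$$

For small $m(0)$ this is below $m_*$. The run is then never stopped, and both bounds hold for all time. ∎

## V. THE CASE $g=2$

### A. Two exposure bounds

We now measure durations with the clock $\tau(t)=\int_0^t\gamma_2$. The letter $u$ denotes a state-1 spell and $v$ a state-2 spell. If they overlap for a duration $y$, then $X_{uv}=c_{12}(1-e^{-y})/N$.

Suppose that $v$ is current throughout an interval $I$ of length $L$ on which $x_1\ge x_*$. The state-1 spells overlap $I$ for durations $y_u\le L$, with $\sum_uy_u\ge Nx_*L$. Since $1-e^{-y}\ge y(1-e^{-L})/L$ on $[0,L]$, at the end of $I$ we have

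$$\sum_{u\text{ overlapping }I}X_{uv}\ \ge\ c_{12}x_*\bigl(1-e^{-L}\bigr). \tag{9}$$

Next suppose that $k=c_{12}/c_{21}\ge1$, and that the ratio in Eq. (2) satisfies $\theta\le\theta_*<1$ throughout an overlap of duration $y$. Since $\gamma_1/\gamma_2=k\theta$, we have $\Delta_{vu}\le k\theta_*y$. Equation (8) then gives

$$X_{uv}-X_{vu}\ \ge\ \frac{c_{12}}N\bigl(e^{-\theta_*y}-e^{-y}\bigr)\ \ge\ (1-\theta_*)\,e^{-y}X_{uv}\ \ge\ 0. \tag{10}$$

### B. A lasting advantage ends the contest

**Lemma 3.** *Let $c_{12}\ge c_{21}$ and $\theta_*<1$. There is an integer $K>4$, independent of $x(0)$, such that*

$$\Pr\bigl[T_K<\infty\ \text{ and }\ \theta\le\theta_*\text{ on }[T_3,T_K]\bigr]\to0.$$

*Proof.* Assume that the event occurs, and evaluate Eq. (7) at $T_K$. At most $4N^2$ pairs have met by time $T_3$, and each satisfies $X_{uv}-X_{vu}\ge-c_{21}/N$. All other pairs satisfy Eq. (10).

On $[T_3,T_K]$, the bound $\theta\le1$ gives $x_1\ge x_*=c_{21}a_2/(c_{21}a_2+c_{12}a_1)$. Put $z_0=c_{12}x_*/2$. Consider a spell $v$ that starts after $T_3$, ends by $T_K$, and has $E_v\le z_0$. By Eq. (9) with $L=1$ and by (ii), its duration is less than one. Equation (10) and (ii) then give

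$$\sum_u(X_{uv}-X_{vu})\ge\frac{1-\theta_*}{e}\,E_v-o(1).$$

At least $(K-4)N/2$ state-2 spells start in $(T_3,T_K]$, and at most $N$ of them are still current at $T_K$. The function $z\,\mathbf 1\{z\le z_0\}$ is a difference of bounded monotone functions, so (iv) applies to it. Thus

$$1\ge x_1(T_K)-x_1(0)\ge-4c_{21}+\frac{1-\theta_*}{e}\left[\frac{K-4}{2}\int_0^{z_0}ze^{-z}dz-z_0\right]-o(1).$$

The constant $z_0$ does not depend on $K$, so this is impossible for a large enough fixed $K$. ∎

### C. Proof of Theorem 3(c)

Here $\theta=x_2/x_1$. Choose $\theta_*$ strictly between $\theta(0)$ and one, and take $K$ from Lemma 3.

Until $\theta$ exceeds $\theta_*$ or $T_K$ is reached, Eqs. (7) and (10) give $x_1(t)\ge x_1(0)-o(1)$. Hence $\theta$ cannot exceed $\theta_*$ by time $T_K$. By Lemma 3, w.h.p. $F<KN$, and competitor 1 ends ahead. Part (b) gives the margin $\mu$, and Theorem 1 gives the lower bound on $x_2(\infty)$.

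For the upper bound, evaluate $R$ at the final shares. Since $r_{12}\ge1$ and $c>2\ln2$,

$$R_{11}\ge R_{12}=1-e^{-cx_2},\qquad R_{21}=1-e^{-cx_1}\ge\tfrac12.$$

The identity $(\rho-R_{11})(\rho-R_{22})=R_{12}R_{21}$ implies $R_{11}/\rho+R_{12}R_{21}/\rho^2\le1$. By Theorem 2, $\frac32(1-e^{-cx_2})\le1+o(1)$. This is the stated bound. ∎

## VI. PROOF OF THEOREM 4

Write $c=c_{12}$, $b=c_{21}$ and $B=2a_2/a_1$. We keep the clock $\tau$. Note that $\gamma_1/\gamma_2\le Bx_2$ whenever $x_2\le1/2$. By Eq. (4),

$$\rho(x)\ge bx_1e^{-cx_1}\ge bx_1e^{-c}. \tag{11}$$

### A. Containment

Let $n(t)$ count the state-2 spells started by time $t$, including the initial ones. Fix a small $\delta$, and run the process until $n(t)$ exceeds $\delta N$. During this run $x_2\le\delta$ and $F(t)\le2n(t)$, and there are at most $N+n(t)$ state-1 spells.

Put $L=\delta^{-1/2}$ and $z_0=c(1-\delta)(1-e^{-L})-\delta$. By Eq. (9) and (ii), a spell $v$ with $E_v\le z_0$ is current for less than $L$ during the run. It therefore has $X_{vu}\le bB\sqrt\delta/N$ for every $u$. Every other spell $v$ has $X_{vu}\le b/N$. By (iii) and (iv),

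$$n(t)-n(0)=F_{21}(t)\le\kappa\,n(t)+o(N),\qquad\kappa=b(1+\delta)\bigl(e^{-z_0}+B\sqrt\delta\bigr).$$

As $\delta\to0$, $\kappa\to be^{-c}<1$. Fix $\delta$ with $\kappa<1$. Then $n(t)/N\le x_2(0)/(1-\kappa)+o(1)$. If $x_2(0)<(1-\kappa)\delta$, the run is never stopped, and $F\le2n(\infty)$ proves (a). ∎

### B. Invasion

Choose $\mu\in(0,e^{-4c}/2]$ with $b(1-\mu)e^{-c}>1$. If $F\le3N$, then Theorem 2 and Eq. (11) give $x_2(\infty)\ge\mu$ w.h.p. If $F>3N$, apply Theorem 1 with $i=1$, for which $\bar c=c$. This proves (b). ∎

### C. Insurgency

Let $c$ be large, take $K$ to be an integer, and set

$$L=\ln c,\qquad \nu=Bb\delta^2\le\frac{2B\delta}{\sqrt c},\qquad n_0=2\nu LN.$$

Suppose that $x_2$ first exceeds $\delta$ at a time $t\le T_K$. Before then, each state-1 spell gains exposure at rate at most $\nu$. By (iii), at most $n_0$ state-1 spells end in any interval of length $L$. Equivalently, at most $n_0$ new state-2 spells start in it.

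List the non-initial state-2 spells backwards from time $t$ as $v_1,v_2,\dots$. Suppose that $v_k$ is current at $t$, with $k\ge16n_0$. Its age then exceeds $L$. By Eq. (9), the state-1 spells overlapping the last $L$ units before $t$ give it an exposure of at least

$$c(1-\delta)(1-1/c)\ge c-2.$$

Further exposure comes from the $k-1$ state-1 spells that have ended since $v_k$ started. Discard those that ended in the first unit of $v_k$ or in the last $L$ units before $t$. There are at most $2n_0$ of these.

Among the rest, discard those of duration less than one. Such a spell started after $v_k$, and by (ii) its tolerance is at most $2\nu$. The state-1 spells started after $v_k$ form a block of size at most $k+\delta N$, since each replaced a state-2 spell. By (iv), this second step discards at most $2\nu(k+\delta N)+o(N)\le k/2+n_0$ spells.

At least $k/2-3n_0-1\ge k/4$ spells remain. Each overlapped $v_k$ for at least one unit and so contributes at least $c/(2N)$. By (ii),

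$$E_{v_k}\ge c-3+\frac{ck}{8N}. \tag{12}$$

Divide the list into a bounded number of blocks of length at most $\lceil N/c\rceil$, all but the last having that length. By (iv), the number of spells satisfying Eq. (12) is at most

$$\frac Nc\,e^{3-c}\sum_{l\ge0}e^{-l/8}+o(N)\le\frac{9e^3\delta N}{\sqrt c}.$$

Adding the initial spells and those with $k<16n_0$ gives

$$x_2(t)\le\delta\left[\frac12+\frac{64B\ln c+9e^3}{\sqrt c}\right]+o(1).$$

This is less than $\delta$ once $c$ exceeds a constant that depends only on $B$, a contradiction. Hence $x_2\le\delta$ up to $T_K$.

If $F\le KN$, the final state therefore has $x_1\ge1-\delta\ge1/c$. The function $xe^{-cx}$ decreases on $[1/c,1]$, so Eq. (11) gives $\rho(x(\infty))\ge be^{-c}>1$. By Theorem 2, this has vanishing probability, which proves (c). ∎

### D. Overthrow

By Theorem 1, for each fixed $K$, w.h.p. $x_2\ge e^{-4c}/2$ from $T_3$ to $T_K$ whenever $T_3$ is finite. On that interval,

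$$\frac{c\,a_1x_1}{b\,a_2x_2}\le\frac{2ce^{4c}a_1}{b\,a_2}<1.$$

Also $b>2e^c>c$. Lemma 3 therefore applies with the two competitors exchanged, and gives $F<KN$ w.h.p. for a $K$ independent of $x(0)$. Theorem 2 and Eq. (11) then give $x_1(\infty)\le e^c/b+o(1)$. Since $e^c/b<1/2$, this proves (d). ∎
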